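# Duality for state-constrained control problems with a first-order PDE system: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of a corrected form of Pickenhain's strong duality theorem for relaxed control problems with multiple integrals. A correction is necessary: the published proof omits a term coupling state and control, and the published statement fails for a bilinear integrand. Under the original convexity and Slater-type assumptions we show that the relaxed and class-qualified problems have the same value, that the dual problem has a solution, and that the omitted term gives a sharp bound for the duality gap. Under these assumptions strong duality holds whenever that term is nonnegative, in particular for deposit problems and for integrands separated in state and control. It also holds in the jointly convex case. The proof rests on one explicit smoothing and one separation argument, and uses no maximum principle.

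**Keywords:** multiple integrals, relaxed controls, state constraints, duality, Radon measures.

## 1. Introduction

### 1.1. Problem formulation

Our subject is the relaxed control problem $(\overline P)$ of Pickenhain (2002), cited below as [P]: minimize

$$J(x,\mu)=\int_\Omega f_0(t,x(t),\mu_t)\,dt+K(x),\qquad K(x)=\sum_{k=1}^s\int_\Omega f_k(t,x(t))\,d\alpha_k(t),\tag{1}$$

over states $x\in W^{1,p}(\Omega;\mathbb R^n)$ and *generalized controls* $\mu=(\mu_t)_{t\in\Omega}$, that is, measurable families of probability measures on $U\subset\mathbb R^r$. The constraints are the *state equations*

$$\nabla x(t)=g(t,\mu_t)\quad\text{for a.e. }t\in\Omega,\tag{2}$$

the *boundary conditions*

$$x(t)=\varphi(t)\quad\text{for }t\in\Gamma,\tag{3}$$

and the *state constraints*

$$h_l(t,x(t))\le0\quad\text{for }t\in\Omega,\ l=1,\dots,w.\tag{4}$$

A measure in place of the control variable stands for integration, as in $g(t,\pi)=\int_U g(t,v)\,d\pi(v)$. We put $G(t)=\operatorname{co}g(t,U)\subset\mathbb R^{n\times m}$ and $\kappa=\inf(\overline P)$. The following assumptions will be used.

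**(A1)** $\Omega\subset\mathbb R^m$ is a compact strongly Lipschitz domain, and $m<p<\infty$. The sets $U$ and $\Gamma\subset\Omega$ are nonempty and compact. The functions $f_0,f_k,g,h_l,\varphi$ are continuous, and the $\alpha_k$ are signed Radon measures.

**(A2)** Each $h_l(t,\cdot)$ is convex. There are $\omega>0$ and a $C^1$ function $x^0$ satisfying (3) such that, for all $t\in\Omega$ and all $l$, we have $h_l(t,x^0(t))\le-\omega$ and $G(t)$ contains the closed ball of radius $\omega$ about $\nabla x^0(t)$.

**(A3)** $K$ is convex.

**(A4)** Each $f_0(t,\cdot,v)$ is convex and differentiable, and $(x^*,\mu^*)$ is a global minimizer of $(\overline P)$.

All four follow from the hypotheses of [P, Theorem 3.2]; see Lemma 1.2.

### 1.2. Outline and main result of the paper

The *class-qualified problem* $(\overline P)_{\mathcal B^k}$ arises from $(\overline P)$ by requiring $\nabla x$ to have a representative of Baire class $k$, where class $0$ consists of the continuous functions. The dual problem $(\overline D)$ has Radon measures as variables. Its objective is the infimum of the Lagrange functional over a set $X_0$ of regular processes (Definition 3.1). The main theorem of [P], Theorem 3.2, asserts that

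$$\inf(\overline P)=\inf(\overline P)_{\mathcal B^0}=\inf(\overline P)_{\mathcal B^1}=\sup(\overline D).\tag{5}$$

**The last equality is false under the published hypotheses**, as Example 3.1 shows. In formula (52) of [P] the gradient of $f_0$ is integrated against $\mu_t$. It is then estimated by formula (46) of [P], where it is integrated against $\mu_t^*$. The difference, which is lost in this step, is

$$E(x,\mu)=\int_\Omega\big[a(t,\mu_t)-a(t,\mu^*_t)\big]\cdot(x-x^*)(t)\,dt,\qquad a(t,v)=\nabla_\xi f_0(t,x^*(t),v).\tag{6}$$

Under (A1)–(A4) we prove the first two equalities in (5), the existence of a dual solution, and

$$\kappa+\inf_{X_0}E\ \le\ \max(\overline D)\ \le\ \kappa.\tag{7}$$

With a supremum in place of the maximum, (7) is what the computation in [P] gives once $E$ is restored. Thus we obtain (5) whenever it is legitimate to drop $E$, namely when $E\ge0$. We also obtain (5) for jointly convex problems, whatever the sign of $E$.

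The proof in [P] imports an existence theorem and an $\varepsilon$-maximum principle from Pickenhain and Wagner (2000), and an approximation theorem from Pickenhain and Wagner (2001B). Its dual construction follows Pickenhain and Wagner (2001A). We keep the construction and use none of these theorems. In Section 2 we smooth a feasible process by an explicit formula. In Section 3 we separate a point from a convex set, which yields a dual maximizer directly. This maximizer replaces the maximizing sequence of $\varepsilon$-multipliers in the proof of [P], about which we make no claim.

The individual devices are known. The separation is the textbook proof of the multiplier rule under a Slater condition, see Luenberger (1969, Chapter 8). Mollification in boundary charts and contraction towards a strictly feasible function are standard. Koch, Ruf and Schäffner (2023) use them for convex vectorial integrals with data on all of $\partial\Omega$. To treat an arbitrary compact $\Gamma$ we add the logarithmic cut-off familiar from capacity estimates. The passage to barycentres under joint convexity is as in Henrion, Korda, Kružík and Ríos-Zertuche (2023). For related duality theorems see Rockafellar (1972) in the case $m=1$, Klötzler (1998) for deposit problems, and Bouchitté and Buttazzo (2001) and Chisholm and Rautenberg (2026) for particular gradient-constrained problems with measures as dual variables.

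### 1.3. Notations

Let $\mathcal P$ be the set of probability measures on $U$. It is compact and metrizable in the weak\* topology. For $f\in C(\Omega\times U)$ the function $f(t,\pi)$ is continuous on $\Omega\times\mathcal P$ and affine in $\pi$. In particular, $G(t)=g(t,\mathcal P)$ has a compact graph. Generalized controls are the Lebesgue measurable maps $\Omega\to\mathcal P$.

A *process* is any pair $(x,\mu)$ of a state and a generalized control. Its *residual* is

$$R(x,\mu)(t)=\nabla x(t)-g(t,\mu_t).$$

The map $R$ is affine, so the feasible set is convex under (A2). We write $x\in C^1$ if $\nabla x$ has a representative continuous on $\Omega$. Feasible states have uniformly bounded gradients and satisfy (3). Hence they are Lipschitz and form a bounded set in the norm $\|\cdot\|$ of $W^{1,p}$.

Besides the Hahn–Banach and Riesz theorems, we use Filippov's selection lemma in the following form, see Aliprantis and Border (2006, Theorem 18.17).

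**LEMMA 1.1** *Let $q:\Omega\times\mathcal P\to\mathbb R$ be measurable in $t$ and continuous in $\pi$. If $q(t,\cdot)$ has a zero for every $t$, then some generalized control satisfies $q(t,\mu_t)=0$ for every $t$.*

Assume (A2) and take $q=|\nabla x^0(t)-g(t,\pi)-e(t)|$. For each continuous $e:\Omega\to\mathbb R^{n\times m}$ with $|e|\le\omega$, we obtain a generalized control $\mu[e]$ such that

$$R(x^0,\mu[e])=e\quad\text{everywhere on }\Omega.\tag{8}$$

In particular, $x^0$ is a feasible state. The next lemma serves only for the comparison with [P].

**LEMMA 1.2** *The hypotheses of [P, Theorem 3.2] imply (A1)–(A4).*

*Proof.* Those hypotheses contain (A1), (A4) and the convexity of $h_l(t,\cdot)$. Hypothesis (V9) makes $f_k(t,\cdot)$ convex for $t\in\operatorname{supp}\alpha_k^+$ and concave for $t\in\operatorname{supp}\alpha_k^-$, which gives (A3).

Hypothesis $(\overline{\mathrm{V6}})$ provides a feasible state $x^0\in C^1$ with two properties. First, $G(t)$ contains a ball of fixed radius about $\nabla x^0(t)$ for a.e. $t$. This extends to all $t$ because $G$ has a closed graph. Second, for every $t$ the point $x^0(t)$ is interior to each set $\{h_l(t,\cdot)\le0\}$.

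Fix $l$. By (V10), the functional $x\mapsto\max_t h_l(t,x(t))$ is negative at $x^*$, or it vanishes there and has a negative directional derivative. In both cases some function $y$ satisfies $h_l(t,y(t))<0$ on $\Omega$. Given $t$, choose $\delta>0$ so small that $\xi=x^0(t)+\delta(x^0(t)-y(t))$ satisfies $h_l(t,\xi)\le0$. Then

$$(1+\delta)\,h_l(t,x^0(t))\le h_l(t,\xi)+\delta\,h_l(t,y(t))<0.$$

Compactness of $\Omega$ now gives (A2). ■

## 2. Comparison of minimal values

**THEOREM 2.1** *Assume (A1) and (A2). For every feasible process $(x,\mu)$ there are feasible processes $(\tilde x^\varepsilon,\tilde\mu^\varepsilon)$ with $\tilde x^\varepsilon\in C^1$, satisfying (2) everywhere on $\Omega$, whose costs tend to $J(x,\mu)$ as $\varepsilon\downarrow0$. Consequently $\inf(\overline P)_{\mathcal B^k}=\kappa$ for all $k\ge0$.*

*Proof.* We average the process, restore (3), and then restore (2) and (4). Throughout, $\varepsilon>0$ is small and $C$ denotes constants independent of $\varepsilon$.

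*Step 1: averaging.* Since $\Omega$ is strongly Lipschitz, it has a finite open cover $\{O_i\}$, with associated open balls $B_i$ inside the unit ball, such that $(O_i\cap\Omega)+\varepsilon B_i\subset\Omega$ for all small $\varepsilon$. Take nonnegative $\psi_i\in C_c^\infty(O_i)$ with sum $1$ near $\Omega$, and probability densities $\eta_i\in C_c^\infty(B_i)$. Put

$$S_\varepsilon u(t)=\sum_i\psi_i(t)\int\eta_i(\tau)\,u(t+\varepsilon\tau)\,d\tau,\qquad t\in\Omega.$$

This is an average of values of $u$ at points of $\Omega$ within distance $\varepsilon$ of $t$. For bounded measurable $u$, the function $S_\varepsilon u$ is smooth and tends to $u$ in $L^1(\Omega)$. As $x$ is Lipschitz and $\sum_i\nabla\psi_i=0$,

$$|S_\varepsilon x-x|\le C\varepsilon,\tag{9}$$

$$|\nabla S_\varepsilon x-S_\varepsilon\nabla x|(t)=\Big|\sum_i\int\eta_i(\tau)\,[x(t+\varepsilon\tau)-x(t)]\,d\tau\otimes\nabla\psi_i(t)\Big|\le C\varepsilon.\tag{10}$$

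The same average of the measures $\mu_t$ defines a continuous map $S_\varepsilon\mu:\Omega\to\mathcal P$. For $f\in C(\Omega\times U)$, uniform continuity gives

$$f(\cdot,S_\varepsilon\mu)-S_\varepsilon[f(\cdot,\mu)]\to0\quad\text{uniformly on }\Omega.\tag{11}$$

By (2), (10) and (11) with $f=g$, the residual $R(S_\varepsilon x,S_\varepsilon\mu)$ tends to $0$ uniformly.

*Step 2: boundary conditions.* Let $Z=\{t: x(t)=x^0(t)\}$, so that $\Gamma\subset Z$. The gradient of a Sobolev function vanishes a.e. on its zero set, so $g(t,\mu_t)=\nabla x^0(t)$ a.e. on $Z$. Put $\hat\mu_t=\mu_t$ wherever this equality holds, and $\hat\mu_t=\mu[0]_t$ elsewhere. Then

$$R(x^0,\hat\mu)=0\ \text{ everywhere},\qquad\hat\mu=\mu\ \text{ a.e. on }Z.\tag{12}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac12,\infty)$. Define

$$y_\varepsilon=S_\varepsilon x-x^0,\qquad\theta_\varepsilon=\chi\Big(\frac{\log|y_\varepsilon|}{\log\varepsilon}\Big),$$

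with $\theta_\varepsilon=0$ where $y_\varepsilon=0$. This is a $C^1$ function. It equals $0$ where $|y_\varepsilon|\le\varepsilon^{1/2}$ and $1$ where $|y_\varepsilon|\ge\varepsilon^{1/3}$. By (9), it vanishes on $Z$ for small $\varepsilon$ and tends to $1$ pointwise outside $Z$. By (10), $|\nabla y_\varepsilon|\le C$, so the chain rule gives

$$|y_\varepsilon|\,|\nabla\theta_\varepsilon|\le C/|\log\varepsilon|.$$

Now set

$$(x^\varepsilon,\mu^\varepsilon)=\theta_\varepsilon\,(S_\varepsilon x,S_\varepsilon\mu)+(1-\theta_\varepsilon)\,(x^0,\hat\mu).$$

The state $x^\varepsilon$ is $C^1$ and satisfies (3). It tends uniformly to $x$, because $|x^\varepsilon-S_\varepsilon x|=(1-\theta_\varepsilon)|y_\varepsilon|\le\varepsilon^{1/3}$. The residual

$$r_\varepsilon=R(x^\varepsilon,\mu^\varepsilon)=\theta_\varepsilon R(S_\varepsilon x,S_\varepsilon\mu)+y_\varepsilon\otimes\nabla\theta_\varepsilon$$

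is continuous and tends uniformly to $0$.

With $f(t,v)=f_0(t,x(t),v)$ we have

$$J(x,\mu^\varepsilon)-J(x,\mu)=\int_\Omega\theta_\varepsilon\big[f(\cdot,S_\varepsilon\mu)-f(\cdot,\mu)\big]dt+\int_\Omega(1-\theta_\varepsilon)\big[f(\cdot,\hat\mu)-f(\cdot,\mu)\big]dt.$$

The first integral tends to $0$ by (11) and the $L^1$ convergence of the averages. The second does so by (12) and dominated convergence. Moreover, $J(x^\varepsilon,\mu^\varepsilon)-J(x,\mu^\varepsilon)\to0$ because $f_0$ and the $f_k$ are uniformly continuous on compact sets. Hence $J(x^\varepsilon,\mu^\varepsilon)\to J(x,\mu)$.

*Step 3: state equations and state constraints.* By Step 2 and (4), there are numbers $\delta_\varepsilon>0$ tending to $0$ such that $|r_\varepsilon|\le\omega\delta_\varepsilon$ and $h_l(\cdot,x^\varepsilon)\le\omega\delta_\varepsilon$ on $\Omega$ for all $l$. Using (8), put

$$(\tilde x^\varepsilon,\tilde\mu^\varepsilon)=\frac{(x^\varepsilon,\mu^\varepsilon)+\delta_\varepsilon\,\big(x^0,\mu[-r_\varepsilon/\delta_\varepsilon]\big)}{1+\delta_\varepsilon}.$$

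The state is $C^1$ and satisfies (3). The residual vanishes everywhere since $R$ is affine. The constraints (4) follow from convexity and $h_l(\cdot,x^0)\le-\omega$. This last step changes the state by $O(\delta_\varepsilon)$ and the measures by at most $2\delta_\varepsilon$ in total variation, uniformly in $t$. The costs therefore still tend to $J(x,\mu)$. ■

## 3. Duality theorems

### 3.1. Weak duality results

Fix any $\rho<\infty$ such that $\|x\|\le\rho$ for all feasible states. The dual problem of [P] is defined as follows.

**DEFINITION 3.1** *Let $X_0$ be the set of processes such that $x\in C^1$, $x=\varphi$ on $\Gamma$, $\|x\|\le\rho$, and $t\mapsto g(t,\mu_t)$ is continuous. Let $Y_0$ be the set of pairs $(\nu,\sigma)$, where $\nu$ is an $\mathbb R^{n\times m}$-valued Radon measure on $\Omega$ and $\sigma_1,\dots,\sigma_w$ are nonnegative Radon measures on $\Omega$. Put*

$$\Phi(x,\mu,\nu,\sigma)=J(x,\mu)+\int_\Omega R(x,\mu)\cdot d\nu+\sum_l\int_\Omega h_l(t,x(t))\,d\sigma_l(t).$$

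*Problem $(\overline D)$ is to maximize $L(\nu,\sigma)=\inf_{(x,\mu)\in X_0}\Phi(x,\mu,\nu,\sigma)$ over $Y_0$.*

In [P], controls that agree a.e. are identified. This leads to the same $L$: a continuous representative of $g(\cdot,\mu)$ lies in $G(t)$ for every $t$, so it is realized by changing $\mu$ on a null set.

**DEFINITION 3.2** *A balanced mixture is a finite family of processes $(x^i,\mu^i)\in X_0$, $i=1,\dots,I$, with weights $\lambda_i>0$ of sum $1$, such that*

$$\sum_i\lambda_iR(x^i,\mu^i)=0,\qquad\sum_i\lambda_ih_l(\cdot,x^i)\le0\quad\text{on }\Omega,\ \ l=1,\dots,w.$$

*Its cost is $\sum_i\lambda_iJ(x^i,\mu^i)$. The infimum of these costs is denoted by $\hat\kappa$.*

Under (A2), the barycentre $(\bar x,\bar\mu)=\sum_i\lambda_i(x^i,\mu^i)$ of a balanced mixture is feasible for $(\overline P)$.

**THEOREM 3.1** *Under (A1) and (A2), $\ \sup(\overline D)\le\hat\kappa\le\kappa$.*

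*Proof.* For $(\nu,\sigma)\in Y_0$ and any balanced mixture,

$$L(\nu,\sigma)\le\sum_i\lambda_i\Phi(x^i,\mu^i,\nu,\sigma)\le\sum_i\lambda_iJ(x^i,\mu^i).\tag{13}$$

This is the first inequality. The second holds because each process constructed in Theorem 2.1 is a balanced mixture with one member. ■

### 3.2. Strong duality results

Joint convexity will be expressed through the sets

$$Q(t)=\big\{(\xi,g(t,\pi),c):\ \xi\in\mathbb R^n,\ \pi\in\mathcal P,\ c\ge f_0(t,\xi,\pi)\big\}.$$

**THEOREM 3.2** *Assume (A1) and (A2).*

*(a) Problem $(\overline D)$ has a solution, and $\max(\overline D)=\hat\kappa$.*

*(b) If (A3) and (A4) hold, then $\max(\overline D)\ge\kappa+\inf_{X_0}E$.*

*(c) If (A3) holds and every $Q(t)$ is convex, then $\max(\overline D)\ge\kappa$.*

*Consequently, in case (b) with $E\ge0$ on $X_0$, and in case (c),*

$$\inf(\overline P)=\inf(\overline P)_{\mathcal B^k}=\max(\overline D)\qquad\text{for all }k\ge0.\tag{14}$$

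*Proof.* (a) Since $p>m$, the states in $X_0$ are uniformly bounded, so $\hat\kappa$ is finite. In the space $\mathbb R\times C(\Omega;\mathbb R^{n\times m})\times C(\Omega;\mathbb R^w)$, let $A$ be the convex hull of all triples $(c,e,b)$ for which some $(x,\mu)\in X_0$ satisfies

$$J(x,\mu)<c,\qquad R(x,\mu)=e,\qquad h_l(\cdot,x)\le b_l\quad(l=1,\dots,w).$$

The point $(\hat\kappa,0,0)$ is not in $A$, since otherwise a balanced mixture would cost less than $\hat\kappa$. By (A2) and (8), $A$ contains every triple with

$$c>\sup_\mu J(x^0,\mu),\qquad|e|\le\omega,\qquad|b_l|\le\omega\quad(l=1,\dots,w).\tag{15}$$

The supremum is finite, so $A$ has interior points. The Hahn–Banach and Riesz theorems give a number $\beta$ and Radon measures $\nu,\sigma$, not all zero, such that

$$\beta c+\int_\Omega e\cdot d\nu+\int_\Omega b\cdot d\sigma\ge\beta\hat\kappa\qquad\text{for all }(c,e,b)\in A.$$

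As $c$ and $b$ can be increased within $A$, we have $\beta\ge0$ and $\sigma\ge0$. If $\beta=0$, then by (15) the linear functional $(\nu,\sigma)$ is nonnegative on a neighbourhood of the origin. It would then vanish, a contradiction. So we may take $\beta=1$.

For $(x,\mu)\in X_0$ choose $e=R(x,\mu)$ and $b_l=h_l(\cdot,x)$, and let $c\downarrow J(x,\mu)$. This gives $\Phi(x,\mu,\nu,\sigma)\ge\hat\kappa$. Hence $L(\nu,\sigma)\ge\hat\kappa$, and (a) follows from Theorem 3.1.

For (b) and (c) it remains to bound the cost of a balanced mixture from below. Fix one, with barycentre $(\bar x,\bar\mu)$.

(b) The function $a$ in (6) is continuous: by convexity, each component is both an infimum and a supremum of continuous difference quotients. Write $J=\tilde J+E+N$, where

$$\begin{aligned}\tilde J(x,\mu)&=\int_\Omega\big[f_0(t,x^*,\mu_t)+a(t,\mu_t^*)\cdot(x-x^*)\big]dt+K(x),\\ N(x,\mu)&=\int_\Omega\big[f_0(t,x,\mu_t)-f_0(t,x^*,\mu_t)-a(t,\mu_t)\cdot(x-x^*)\big]dt.\end{aligned}$$

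Then $\tilde J$ is convex in $(x,\mu)$, $\tilde J(x^*,\mu^*)=\kappa$, and $N\ge0$.

Consider the feasible processes $(1-\lambda)(x^*,\mu^*)+\lambda(\bar x,\bar\mu)$ as $\lambda\downarrow0$. Along them $E=\lambda^2E(\bar x,\bar\mu)$. Also $N=o(\lambda)$, because the difference quotients of $f_0$ at $x^*$ in the direction $\bar x-x^*$ converge monotonically, hence uniformly on $\Omega\times U$ by Dini's theorem. Since $J\ge\kappa$ on feasible processes,

$$\kappa\le(1-\lambda)\kappa+\lambda\tilde J(\bar x,\bar\mu)+o(\lambda),$$

so $\tilde J(\bar x,\bar\mu)\ge\kappa$. Therefore

$$\sum_i\lambda_iJ(x^i,\mu^i)\ge\sum_i\lambda_i\tilde J(x^i,\mu^i)+\inf_{X_0}E\ge\tilde J(\bar x,\bar\mu)+\inf_{X_0}E\ge\kappa+\inf_{X_0}E.$$

(c) Put $c(t)=\sum_i\lambda_if_0(t,x^i(t),\mu^i_t)$. Since $\sum_i\lambda_ig(t,\mu_t^i)=\nabla\bar x(t)$, convexity gives $(\bar x(t),\nabla\bar x(t),c(t))\in Q(t)$ for every $t$. Apply Lemma 1.1 to

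$$q(t,\pi)=|g(t,\pi)-\nabla\bar x(t)|+\big(f_0(t,\bar x(t),\pi)-c(t)\big)^+.$$

It yields a feasible process $(\bar x,\mu')$ with

$$\kappa\le J(\bar x,\mu')\le\int_\Omega c(t)\,dt+K(\bar x)\le\sum_i\lambda_iJ(x^i,\mu^i).$$

Finally, (14) follows from (b) or (c) together with Theorems 2.1 and 3.1. ■

**COROLLARY 3.1** *Under the hypotheses of [P, Theorem 3.2], the first two equalities in (5) and the estimate (7) hold. Under the same hypotheses, (14) holds in each of the following cases:*

1. *$\nabla_\xi f_0(t,x^*(t),v)$ does not depend on $v$. This includes deposit problems, where $f_0=0$, and all integrands of the form $f_0(t,\xi,v)=F_1(t,\xi)+F_2(t,v)$.*
2. *$U$ is convex, each $g(t,\cdot)$ is affine, and each $f_0(t,\cdot,\cdot)$ is convex.*

*Proof.* Lemma 1.2 allows us to apply Theorems 2.1, 3.1 and 3.2. In case 1 we have $E=0$. In case 2, Jensen's inequality shows that $Q(t)$ is the image of the epigraph of $f_0(t,\cdot,\cdot)$ over $\mathbb R^n\times U$ under the affine map $(\xi,v,c)\mapsto(\xi,g(t,v),c)$. Hence $Q(t)$ is convex. ■

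The term $\inf_{X_0}E$ cannot be removed from (7).

**EXAMPLE 3.1** Let $m=2$, $n=w=1$, and

$$\Omega=[0,1]^2,\quad\Gamma=\partial\Omega,\quad\varphi=0,\quad U=[-1,1]^2,$$

$$g(t,v)=v,\quad f_0(t,\xi,v)=\xi v_1,\quad K=0,\quad h_1(t,\xi)=\xi^2-1.$$

All hypotheses of [P, Theorem 3.2] are satisfied:

- The data are smooth and independent of $t$, and the zero state with the zero control is feasible. This gives (V1)–(V4) and $(\overline{\mathrm{V7}})$.
- Both $G(t)=[-1,1]^2$ and the state constraint set $[-1,1]$ contain the unit ball about the origin. This gives $(\overline{\mathrm{V5}})$ and $(\overline{\mathrm{V6}})$.
- The functions $f_0$ and $h_1$ are convex in $\xi$, and we take $f_k=0$ for $k\ge1$. This gives (V8) and (V9).
- Feasible states satisfy $|x|\le\frac12$. The state constraint is therefore never active, and (V10) holds.

Every feasible process has cost

$$J(x,\mu)=\int_\Omega x\,\partial_{t_1}x\,dt=\tfrac12\int_\Omega\partial_{t_1}(x^2)\,dt=0,$$

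so $\kappa=0$. Given any $\rho>0$, let $u=\gamma\,t_1(1-t_1)t_2(1-t_2)$, with $0<\gamma\le1$ so small that $\|u\|\le\rho$. The processes $(u,\delta_{(-1,0)})$ and $(-u,\delta_{(1,0)})$, whose controls are constant Dirac measures, belong to $X_0$. They satisfy (4), have opposite residuals, and each costs $-\gamma/36$. With equal weights they form a balanced mixture, so (13) gives

$$\sup(\overline D)\le-\gamma/36<0=\inf(\overline P).$$

Thus (5) fails for every choice of $\rho>0$.

To see that (7) is sharp, replace $h_1$ by the constant $-1$. This preserves the feasible set and (A1)–(A4). For the minimizer $(x^*,\mu^*)=(0,\delta_0)$ we have $E=J$. Each process in $X_0$, together with its image under $(\xi,v)\mapsto(-\xi,-v)$, forms a balanced mixture of the same cost. Hence $\max(\overline D)=\kappa+\inf_{X_0}E<\kappa$.

## References

ALIPRANTIS, C.D. and BORDER, K.C. (2006) *Infinite Dimensional Analysis*, 3rd ed. Springer, Berlin.

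BOUCHITTÉ, G. and BUTTAZZO, G. (2001) Characterization of optimal shapes and masses through Monge–Kantorovich equation. *J. Eur. Math. Soc.*, **3**, 139–168.

CHISHOLM, N. and RAUTENBERG, C.N. (2026) An optimization problem (and its dual) on divergence-measure fields with measure data. arXiv:2612.20296.

HENRION, D., KORDA, M., KRUŽÍK, M. and RÍOS-ZERTUCHE, R. (2023) Occupation measure relaxations in variational problems: the role of convexity. arXiv:2303.02434.

KLÖTZLER, R. (1998) Strong duality for transportation flow problems. *Z. Anal. Anwend.*, **17**, 225–228.

KOCH, L., RUF, M. and SCHÄFFNER, M. (2023) On the Lavrentiev gap for convex, vectorial integral functionals. arXiv:2305.19934.

LUENBERGER, D.G. (1969) *Optimization by Vector Space Methods.* Wiley, New York.

PICKENHAIN, S. (2002) Duality theory for state-constrained control problems governed by a first order PDE system. *Control and Cybernetics*, **31** (3). Cited as [P].

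PICKENHAIN, S. and WAGNER, M. (2000) Pontryagin's principle for state-constrained control problems governed by a first-order PDE system. *J. Optim. Theory Appl.*, **107**, 297–330.

PICKENHAIN, S. and WAGNER, M. (2001A) Optimal control problems with a first order PDE system: necessary and sufficient optimality conditions. In: Grötschel, M., Krumke, S.O. and Rambau, J., eds., *Online Optimization of Large Scale Systems.* Springer, 159–172.

PICKENHAIN, S. and WAGNER, M. (2001B) Minimizing sequences in class-qualified deposit problems. *Preprint Reihe Mathematik, BTU Cottbus*, **M-07**, 1–17.

ROCKAFELLAR, R.T. (1972) State constraints in convex control problems of Bolza. *SIAM J. Control*, **10**, 691–715.
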